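# The Cost of Unsupervised Ontology Learning from Interpretations in Lightweight Description Logics

Claude

*Autonomous unpublished manuscript*

**Abstract.** An ontology learner working from data alone must find the right axioms and must also recognize that none are missing. We study the cost of this task in the framework of Klarman and Britz, where a deterministic learner has to identify a TBox from any admissible finite set of its finite models. For the Description Logic fragment $\mathcal{EL}^{\mathrm{rhs}}$, we exhibit a single axiom whose identification takes every learner time $2^{\Omega(n)}$ on suitable learning sets with $n$ individuals. This bound is unconditional. We match it with a learner running in time $2^{O(n)}$ times a polynomial in the sizes of the data and the target. In the fragment $\mathcal{EL}^{\mathrm{lhs}}$, by contrast, every fixed target is identified in polynomial time. Measured in the data and the target together, quasi-polynomial time suffices when the number of concept names is bounded. Without that restriction, polynomial time is possible exactly if it is possible for propositional TBoxes, that is, exactly if P = NP.

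## 1 Introduction

Much structured data comes without an explicit ontology, and methods that recover one automatically are of lasting interest. Any such method has two jobs: finding axioms that the data supports, and deciding when it has found enough of them. In interactive settings the second job is delegated to an expert, modelled as an equivalence oracle. An unsupervised method has to do it alone. This paper asks what that costs.

We work in the framework of Klarman and Britz [1]. The learner receives finite models of a target TBox that together refute every inclusion the target does not entail. Such *admissible* learning sets exist for all TBoxes in two fragments of the Description Logic (DL) $\mathcal{EL}$: in $\mathcal{EL}^{\mathrm{rhs}}$ existential restrictions occur only on the right of inclusions, and in $\mathcal{EL}^{\mathrm{lhs}}$ only on the left. Klarman and Britz learn both fragments with an oracle. They remove the oracle for $\mathcal{EL}^{\mathrm{rhs}}$ in double exponential time, suggest that much better algorithms may exist, and conjecture that the oracle can also be removed for $\mathcal{EL}^{\mathrm{lhs}}$.

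A learner may be slow merely because its answer is long. We therefore measure time against the combined size $N$ of the data and the target. By this measure, the oracle turns out to be far harder to remove for $\mathcal{EL}^{\mathrm{rhs}}$ than for $\mathcal{EL}^{\mathrm{lhs}}$. The table summarizes our results for deterministic learners. There, $n$ is the number of individuals, $\mathcal T_*$ is a TBox with one axiom, and its vocabulary $\Sigma_*$ has two concept names and two role names.

| | $\mathcal{EL}^{\mathrm{rhs}}$ | $\mathcal{EL}^{\mathrm{lhs}}$ |
|---|---|---|
| Fixed target | $2^{\Theta(n)}$ for $\mathcal T_*$ | polynomial for every target |
| All targets over $\Sigma_*$ | $2^{\Omega(n)}$ | $N^{O(\log N)}$, and as hard as hypergraph dualization |
| All targets | $2^{O(n)}\mathrm{poly}(N)$ | polynomial iff P = NP |

Sections 2 and 3 fix the notation and the learning model. In Section 4, we prove the lower bound for $\mathcal T_*$. In Section 5, we match it, and we reduce learning in $\mathcal{EL}^{\mathrm{lhs}}$ to a propositional problem. Section 6 discusses earlier work and Section 7 lists open problems. Full proofs are in the appendix.

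## 2 Description Logic Preliminaries

A vocabulary $\Sigma=(N_C,N_R)$ consists of finite sets of concept names and role names. $\mathcal{EL}$ concepts are given by

$$C,D ::= \top \mid A \mid C\sqcap D \mid \exists r.C \qquad (A\in N_C,\ r\in N_R),$$

and $\mathcal L^\sqcap$ concepts are those without existential restrictions. An *atom* is a concept name or an existential restriction. Every concept $C$ is equivalent to the conjunction of its set $\mathrm{at}(C)$ of top-level atoms, the empty conjunction being $\top$.

A TBox is a finite set of inclusions $C\sqsubseteq D$. The language $\mathcal{EL}^{\mathrm{rhs}}$ requires $C$ to be an $\mathcal L^\sqcap$ concept, $\mathcal{EL}^{\mathrm{lhs}}$ requires this of $D$, and the language $\mathcal L^\sqcap$ requires it of both. In $\mathcal{EL}^{\mathrm{lhs}}$ we assume that $D$ is a concept name, which increases size at most quadratically.

An interpretation $\mathcal I$ has a non-empty domain $\Delta^{\mathcal I}$ and assigns sets to concept names and binary relations to role names. Conjunction denotes intersection, $\top$ denotes the domain, and $\exists r.C$ denotes the individuals with an $r$-successor in $C^{\mathcal I}$. We write $\mathcal I\models C\sqsubseteq D$ if $C^{\mathcal I}\subseteq D^{\mathcal I}$. Models, entailment and equivalence are defined as usual. Entailment and equivalence of $\mathcal{EL}$ TBoxes are decidable in polynomial time [2].

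We use the following standard facts. Homomorphisms preserve membership in concepts. A pair in a direct product satisfies a concept *iff* both components do. An individual $x$ of a finite acyclic interpretation $\mathcal J$ has a *covering concept* $C_x$, the conjunction of the names true at $x$ and of $\exists r.C_y$ for all $r$-edges $(x,y)$. Then $x\in D^{\mathcal J}$ *iff* $\emptyset\models C_x\sqsubseteq D$. If $\mathcal J$ is a tree with root $x$, an individual satisfies $C_x$ *iff* it is the image of $x$ under a homomorphism from $\mathcal J$. When equal subconcepts are shared, $C_x$ has polynomial size and can be evaluated in a finite interpretation in polynomial time.

## 3 Learning Model

A learning set is a finite non-empty set of finite models. An inclusion holds in all of them *iff* it holds in their disjoint union, so we treat a learning set as one finite interpretation.

**Definition 1 (TIP, admissibility [1]).** *A* TBox Identification Problem (TIP) *in a language $\mathcal L$ over $\Sigma$ is a pair $(\mathcal T,\mathcal I)$ of an $\mathcal L$ TBox and a finite model of it. The TIP is* admissible *if $\mathcal T$ entails every $\mathcal L$ inclusion over $\Sigma$ that holds in $\mathcal I$. We then also call $\mathcal I$ admissible for $\mathcal T$.*

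**Definition 2 (Learner).** *A* learner *for $\mathcal L$ is a deterministic Turing machine that, for every admissible TIP $(\mathcal T,\mathcal I)$, returns an $\mathcal L$ TBox over $\Sigma$ equivalent to $\mathcal T$ when given $\Sigma$ and $\mathcal I$.*

We write $\|\mathcal T\|$ and $\|\mathcal I\|$ for the encoding lengths, both including $\Sigma$. We set $N=\|\mathcal T\|+\|\mathcal I\|$ and $n=|\Delta^{\mathcal I}|$. A learner is *polynomial* if it runs in time $\mathrm{poly}(N)$ on all admissible TIPs. It is not told $\|\mathcal T\|$.

Some finite interpretations are admissible for no TBox [3], and on these a learner may behave arbitrarily. Hardness of deciding admissibility therefore does not by itself limit learners. Every interpretation used in our lower bounds has to be admissible for *some* TBox.

## 4 Hard Learning Sets

Let $\Sigma_*=(\{A,B\},\{r,s\})$, and let $\mathcal T_*$ consist of the axiom

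$$
\begin{aligned}
A\sqsubseteq{}& \exists s.\big(B\sqcap\exists r.(\exists r.A\sqcap\exists s.A)\big)\\
&\sqcap\ \exists r.(\exists r.\exists s.A\sqcap\exists s.A)\ \sqcap\ \exists r.(\exists r.A\sqcap\exists s.\exists s.A).
\end{aligned}
$$

With a yes/no equivalence oracle, Algorithm 1 of [1] identifies $\mathcal T_*$ in polynomial time, since it examines only a constant number of inclusions. Without the oracle, no learner can do so.

**Theorem 1 (Lower bound in $\mathcal{EL}^{\mathrm{rhs}}$).** *There are interpretations $\mathcal I_1,\mathcal I_2,\dots$ over $\Sigma_*$ such that:*

1. *$\mathcal I_k$ has $O(k)$ individuals and role edges, and is admissible for $\mathcal T_*$ in $\mathcal{EL}^{\mathrm{rhs}}$;*
2. *every learner for $\mathcal{EL}^{\mathrm{rhs}}$ makes more than $2^k$ steps on $\mathcal I_k$, for all but finitely many $k$.*

The proof passes through automata on unlabelled binary trees. Such a tree is a leaf $\bullet$ or a pair $\langle\theta_1,\theta_2\rangle$ of trees. An *automaton* is a tuple $\mathfrak A=(Q,\delta,Q_0,Q_f)$ with $Q$ finite, $\delta\subseteq Q^3$, $Q_0,Q_f\subseteq Q$ and $Q_0\not\subseteq Q_f$.

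A state $q$ *accepts* $\bullet$ if $q\in Q_f$. It accepts $\langle\theta_1,\theta_2\rangle$ if there is $(q,q_1,q_2)\in\delta$ with $q_i$ accepting $\theta_i$ for $i=1,2$. A *common tree* is one accepted by every state in $Q_0$.

We also track words over $\{1,2\}$. Every state *follows* the empty word, and $q$ follows $i\pi$ if there is $(q,q_1,q_2)\in\delta$ with $q_i$ following $\pi$. The automaton is *bounded* if only finitely many words are followed by all states in $Q_0$.

Let $\mathcal U$ be the following model of $\mathcal T_*$:

| individual | $a$ | $u$ | $v$ | $g_1$ | $g_2$ | $c$ |
|---|---|---|---|---|---|---|
| concept names | $A$ | $B$ | – | – | – | – |
| $r$-successors | $g_1,g_2$ | $v$ | $a$ | $c$ | $a$ | – |
| $s$-successors | $u$ | – | $a$ | $a$ | $c$ | $a$ |

We define $\mathcal I_{\mathfrak A}$ by adding to $\mathcal U$:

- two isolated individuals, $o$ with no concept name and $b$ with the name $B$;
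- for each $q\in Q$, individuals $q$ and $q'$ with an $s$-edge from $q'$ to $q$, where $q$ has the name $B$ *iff* $q\in Q_f$;
- for each $\tau=(q,q_1,q_2)\in\delta$, an individual $\tau$ with $r$-edges $(q,\tau)$ and $(\tau,q_1')$ and an $s$-edge $(\tau,q_2')$;
- for each $q\in Q_0$, an individual $\hat q$ with the names $A$ and $B$, and with all outgoing edges of both $q$ and $a$.

**Lemma 1 (Encoding lemma).** *Let $\mathfrak A$ be bounded. Then $\mathcal I_{\mathfrak A}$ is admissible for some $\mathcal{EL}^{\mathrm{rhs}}$ TBox. It is admissible for $\mathcal T_*$ iff $\mathfrak A$ has no common tree.*

Intuitively, the individuals $\hat q$ are the only instances of $A\sqcap B$. A concept that they all satisfy and that $\mathcal T_*$ does not predict must fail at $a$, and hence describe something that both $g_1$ and $g_2$ lack. These two requirements supply the two subtrees of a common tree.

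**Lemma 2 (Simulation lemma).** *Let $\Lambda\in\mathrm{DTIME}(2^{O(k)})$. From a word $w$ of length $k\geq 1$ one can compute in polynomial time a bounded automaton with $O(k)$ states and transitions that has a common tree iff $w\in\Lambda$.*

By the two lemmas, a learner that quickly returns $\mathcal T_*$ has quickly decided an instance of $\Lambda$. Theorem 1 follows by choosing $\Lambda$ to be hard on almost all inputs. The proof also applies to learners that may return arbitrary $\mathcal{EL}$ TBoxes over $\Sigma_*$.

## 5 Learning Algorithms

We first show that Theorem 1 is tight up to the constant in the exponent.

Let $\mathcal D$ be the family of all extensions $C^{\mathcal I}$ of $\mathcal{EL}$ concepts, and call the extensions of $\mathcal L^\sqcap$ concepts *basic*. For $X,Y\in\mathcal D$, we write:

- $K_X$ for the conjunction of all names $A$ with $X\subseteq A^{\mathcal I}$;
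- $\exists r.Y$ for the set of individuals with an $r$-successor in $Y$;
- $\mathrm{Succ}(X)$ for the set of pairs $(r,Y)$ such that $Y$ is inclusion-minimal in $\mathcal D$ with $X\subseteq\exists r.Y$.

The following recursion describes $X$, omitting the successors that its concept names already force:

$$E(X)=K_X\sqcap\bigsqcap\{\exists r.E(Y)\mid (r,Y)\in\mathrm{Succ}(X),\ K_X^{\mathcal I}\not\subseteq\exists r.Y\}.$$

**Definition 3 ($\mathcal{EL}^{\mathrm{rhs}}$ hypothesis).** *The hypothesis for $\mathcal I$ consists of $\top\sqsubseteq K_{\Delta^{\mathcal I}}$ and, for all basic $X$ and all $A\in N_C$, the axioms*

$$K_X\sqcap A\sqsubseteq K_{X\cap A^{\mathcal I}},\qquad K_X\sqsubseteq\bigsqcap\{\exists r.E(Y)\mid (r,Y)\in\mathrm{Succ}(X)\}.$$

**Theorem 2 (Upper bound in $\mathcal{EL}^{\mathrm{rhs}}$).** *For every admissible TIP $(\mathcal T,\mathcal I)$ in $\mathcal{EL}^{\mathrm{rhs}}$, the hypothesis for $\mathcal I$ is well defined, equivalent to $\mathcal T$, and computable in time $2^{O(n)}\mathrm{poly}(N)$.*

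We now turn to $\mathcal{EL}^{\mathrm{lhs}}$. A *definite Horn formula* over a finite set $V$ is a set of implications $P\to v$ with $P\subseteq V$ and $v\in V$. Its models are the subsets of $V$ closed under these implications.

The problem HC (*Horn completeness*) takes such a formula and a family $\mathfrak M$ of its models. It asks for a model that is not an intersection of members of $\mathfrak M$, or for the report that none exists. The empty intersection is $V$. The decision version is Khardon's characteristic models identification problem [4], which Babin has shown to be coNP-complete [5, Corollary 7.2].

**Theorem 3 (Reduction of $\mathcal{EL}^{\mathrm{lhs}}$ to the propositional case).** *Given a subroutine for HC, admissible TIPs in $\mathcal{EL}^{\mathrm{lhs}}$ can be solved in time $\mathrm{poly}(N)$. Moreover:*

1. *some learner for $\mathcal{EL}^{\mathrm{lhs}}$ runs in time $2^{\mathrm{poly}(\|\mathcal T\|)}\mathrm{poly}(\|\mathcal I\|)$;*
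2. *$\mathcal{EL}^{\mathrm{lhs}}$ has a polynomial learner iff $\mathcal L^\sqcap$ has one, iff P = NP.*

The first item also gives the oracle-free learnability conjectured in [1]. The main ingredient is a replacement for the equivalence oracle, which we now describe.

Let $\mathcal H$ be an $\mathcal{EL}^{\mathrm{lhs}}$ TBox with $\mathcal I\models\mathcal H$. Let $\mathrm{At}$ consist of $N_C$ and the existential restrictions occurring in $\mathcal H$. Let $\Phi$ be the Horn formula over $\mathrm{At}$ with the implications:

- $\mathrm{at}(C)\to A$, for each $C\sqsubseteq A$ in $\mathcal H$;
- $\{\exists r.C\}\to\exists r.D$, whenever $\mathcal H\models C\sqsubseteq D$.

The models of $\Phi$ are called *types*. For an individual $d$ in a model of $\mathcal H$, the set $\mathrm{tp}(d)$ of members of $\mathrm{At}$ true at $d$ is a type. Let $\mathfrak M_0$ consist of the types $\mathrm{tp}(d)$ for $d\in\Delta^{\mathcal I}$ and, for each $\exists r.D\in\mathrm{At}$, the type

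$$m_{\exists r.D}=\mathrm{At}\setminus\{\exists r.C\mid\mathcal H\models C\sqsubseteq D\}.$$

A type *avoids* a family $\mathcal F$ of sets if it includes no member of $\mathcal F$. We write $\mathrm{Max}(\mathcal F)$ for the set of maximal types avoiding $\mathcal F$, and we put $\mathcal F_{t,r}=\{\mathrm{at}(D)\mid\exists r.D\in\mathrm{At}\setminus t\}$.

Algorithm 1 maintains a set $G$ of individuals and records a concept $F_d$ for each individual $d$ that it removes. At any moment, $F(t)$ denotes the conjunction of the atoms in $t$ and of all $F_d$ with $d\notin G$ and $\mathrm{tp}(d)=t$.

**Algorithm 1** Testing an $\mathcal{EL}^{\mathrm{lhs}}$ hypothesis $\mathcal H$ against $\mathcal I$.

1. Solve HC for $\Phi$ and $\mathfrak M_0$. If this yields a type $t$, **return** $\bigsqcap t\sqsubseteq A$, for a name $A\notin t$ that lies in every member of $\mathfrak M_0$ including $t$.
2. Set $G:=\Delta^{\mathcal I}$.
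3. **While** there are $d\in G$, $r\in N_R$ and $t\in\mathrm{Max}(\mathcal F_{\mathrm{tp}(d),r})$ such that no $r$-successor of $d$ in $G$ has type $t$, set $F_d:=\exists r.F(t)$ and remove $d$ from $G$.
4. **If** there are $A\in N_C$ and $t\in\mathrm{Max}(\{\{A\}\})$ such that no member of $G$ has type $t$, **return** $F(t)\sqsubseteq A$.
5. **Return** "complete".

**Lemma 3 (Completeness test).** *Given a subroutine for HC, Algorithm 1 runs in time polynomial in $\|\mathcal H\|+\|\mathcal I\|$. If it returns an inclusion, written with shared subconcepts, then that inclusion holds in $\mathcal I$ and is not entailed by $\mathcal H$. Otherwise $\mathcal I$ is admissible for $\mathcal H$.*

The returned inclusions may be exponentially large once the sharing is undone. In the appendix, we prune them to the size of the target and merge them into the hypothesis by the method of [6,7].

Our last result concerns small vocabularies. *Hypergraph dualization* takes families $\mathcal E,\mathcal R$ of subsets of $\{1,\dots,m\}$ such that no member of $\mathcal E$ is included in a member of $\mathcal R$. It asks whether every subset includes a member of $\mathcal E$ or is included in a member of $\mathcal R$. It is solvable in quasi-polynomial time [8], but not in polynomial time under the Exponential Time Hypothesis [9].

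**Theorem 4 (Few concept names in $\mathcal{EL}^{\mathrm{lhs}}$).** *Some learner for $\mathcal{EL}^{\mathrm{lhs}}$ runs in time $N^{O((|N_C|+1)^2\log N)}$. If some learner for $\mathcal{EL}^{\mathrm{lhs}}$ is polynomial on the TIPs over $\Sigma_*$, then hypergraph dualization is in P.*

## 6 Related Work

A target for which $\mathcal I$ is admissible is called a *base* of $\mathcal I$ in Formal Concept Analysis. Baader and Distel proved that finite bases always exist in full $\mathcal{EL}$ [10]. Guimarães et al. showed that they may need exponential role depth, and that they need not exist in fragments with atomic left or right sides [3]. Hosemann et al. proved tight double exponential bounds on the size of $\mathcal{EL}$ bases [11], using definable sets of individuals as we do in Theorem 2. These lower bounds concern the size of the answer. In Theorem 1 the answer is one fixed axiom.

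The closest hardness result is the ExpTime-completeness of fitting an $\mathcal{EL}$ ontology to positive and negative examples [11], which rests on the hardness of simulating a product of transition systems [12]. Lemma 2 adapts the familiar encoding of alternating machines by intersections of tree automata [13]. Our contribution in Section 4 is a single fixed target that is exponentially hard on sets of linear size, with every instance kept admissible for some TBox.

For propositional TBoxes, learning from admissible sets is the translation of characteristic models into a Horn formula. Khardon proved it equivalent to the corresponding decision problem [4], and we borrow his device of running a learner against a clock. Babin's theorem [5] then rules out polynomial learners unless P = NP. That bound is conditional and needs unboundedly many concept names. Theorem 3 shows that existential restrictions on the left add only polynomial overhead to this problem. Theorem 1 shows that on the right they add provably exponential cost. The upper bound in Theorem 4 relies on Elbassioni's dualization algorithm for distributive lattices [14].

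Konev et al. learn $\mathcal{EL}^{\mathrm{lhs}}$ in polynomial time from membership queries and equivalence queries with counterexamples [7], extending the Horn learner of Angluin, Frazier and Pitt [6]. The list refinement in our proof of Theorem 3 is theirs, and the type model in Lemma 3 is a version of the one in [1]. The reduction of the equivalence test to HC is, to our knowledge, new. Funk, Hosemann and Lutz study the complementary question of which ontologies are determined by finitely many positive and negative examples [15].

## 7 Conclusions and Outlook

The double exponential learner for $\mathcal{EL}^{\mathrm{rhs}}$ in [1] can be improved to one that is single exponential in the data and polynomial in the target. No deterministic learner is subexponential, even on a target with one axiom. In $\mathcal{EL}^{\mathrm{lhs}}$, the difficulty of unsupervised learning is entirely propositional.

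Several questions remain. We do not know which fixed $\mathcal{EL}^{\mathrm{rhs}}$ targets can be identified in polynomial time, or whether the vocabulary of Theorem 1 can be made smaller. The exact quasi-polynomial cost of $\mathcal{EL}^{\mathrm{lhs}}$ over a fixed vocabulary is also open. Finally, it would be useful to find natural conditions on learning sets, stronger than admissibility, under which $\mathcal{EL}^{\mathrm{rhs}}$ becomes tractable.

## References

1. Klarman, S., Britz, K.: Ontology learning from interpretations in lightweight description logics. In: Proc. of ILP-15. (2016)
2. Baader, F., Brandt, S., Lutz, C.: Pushing the $\mathcal{EL}$ envelope. In: Proc. of IJCAI-05. (2005)
3. Guimarães, R., Ozaki, A., Persia, C., Sertkaya, B.: Mining $\mathcal{EL}^\bot$ bases with adaptable role depth. arXiv:2102.10689 (2021)
4. Khardon, R.: Translating between Horn representations and their characteristic models. Journal of Artificial Intelligence Research **3** (1995) 349–372
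5. Babin, M.: Completeness of canonical closure representations is coNP-complete. arXiv:2607.18534 (2026)
6. Angluin, D., Frazier, M., Pitt, L.: Learning conjunctions of Horn clauses. Machine Learning **9** (1992) 147–164
7. Konev, B., Lutz, C., Ozaki, A., Wolter, F.: Exact learning of lightweight description logic ontologies. Journal of Machine Learning Research **18** (2018)
8. Fredman, M.L., Khachiyan, L.: On the complexity of dualization of monotone disjunctive normal forms. Journal of Algorithms **21** (1996) 618–628
9. Kobayashi, Y., Kurita, K., Wasa, K.: An ETH-based quasipolynomial lower bound for Dualization. arXiv:2610.11473 (2026)
10. Baader, F., Distel, F.: A finite basis for the set of $\mathcal{EL}$-implications holding in a finite model. In: Proc. of ICFCA-08. (2008)
11. Hosemann, S., Jung, J.C., Lutz, C., Rudolph, S.: Fitting ontologies and constraints to relational structures. arXiv:2508.13176 (2025)
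12. Harel, D., Kupferman, O., Vardi, M.Y.: On the complexity of verifying concurrent transition systems. Information and Computation **173** (2002) 143–161
13. Seidl, H.: Haskell overloading is DEXPTIME-complete. Information Processing Letters **52** (1994) 57–60
14. Elbassioni, K.: On dualization over distributive lattices. arXiv:2006.15337 (2020)
15. Funk, M., Hosemann, S., Lutz, C.: Finite characterizability of $\mathcal{EL}$ and $\mathcal{ELI}$ ontologies. arXiv:2612.17234 (2026)
16. Chandra, A.K., Kozen, D.C., Stockmeyer, L.J.: Alternation. Journal of the ACM **28** (1981) 114–133
17. Geske, J.G., Huynh, D.T., Seiferas, J.I.: A note on almost-everywhere-complex sets and separating deterministic-time-complexity classes. Information and Computation **92** (1991) 97–104

## Appendix

### Proof of Lemma 1.

Write $\mathcal I$ for $\mathcal I_{\mathfrak A}$. No edge leaves $\mathcal U$, so its individuals satisfy the same concepts in $\mathcal U$ and in $\mathcal I$. Assign to them the concepts

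$$P_a=A,\qquad P_c=\exists s.A,\qquad P_v=\exists r.A\sqcap\exists s.A,\qquad P_u=B\sqcap\exists r.P_v,$$

$$P_{g_1}=\exists r.P_c\sqcap\exists s.A,\qquad P_{g_2}=\exists r.A\sqcap\exists s.P_c.$$

Every name true at $y$ is a conjunct of $P_y$, and $\mathcal T_*\models P_y\sqsubseteq\exists p.P_z$ for every $p$-edge $(y,z)$ of $\mathcal U$. By induction on $D$, it follows that $y\in D^{\mathcal U}$ implies $\mathcal T_*\models P_y\sqsubseteq D$. In particular,

$$a\in D^{\mathcal I}\ \text{ implies }\ \mathcal T_*\models A\sqsubseteq D. \tag{1}$$

Let $\mathcal C$ be the set of existential restrictions true at all states in $Q_0$. We claim that:

1. $\mathcal I$ is admissible for some TBox.
2. $\mathcal I$ is admissible for $\mathcal T_*$ *iff* all members of $\mathcal C$ hold at $a$.
3. Some member of $\mathcal C$ fails at $a$ *iff* $\mathfrak A$ has a common tree.

*Claim 1.* Choose $h$ such that no word of length $h$ is followed by all states in $Q_0$. A path of length $3h$ starting at a state reads $h$ blocks of roles, each $rrs$ or $rss$. These blocks determine a word of length $h$ that the state follows. Hence all members of $\mathcal C$ have role depth below $3h$, and there are finitely many up to equivalence. Taking representatives, we obtain a TBox

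$$\mathcal T'=\mathcal T_*\cup\{A\sqcap B\sqsubseteq D\mid D\in\mathcal C\}.$$

The instances of $A$ are $a$ and the individuals $\hat q$, and all have the outgoing edges of $a$. The instances of $A\sqcap B$ are exactly the $\hat q$. Thus $\mathcal I\models\mathcal T'$.

Now suppose $\mathcal I\models K\sqsubseteq D$, with $K\in\{\top,A,B,A\sqcap B\}$ and $D$ an atom. We show that $\mathcal T'$ entails this inclusion.

- If $K$ is $\top$ or $B$, then $D$ holds at $o$ or $b$ respectively, so the inclusion is a tautology.
- If $K=A$, then (1) applies.
- Let $K=A\sqcap B$. If $D$ is a name, the inclusion is a tautology. If $D$ is an existential restriction true at $a$, then (1) applies. Otherwise every $\hat q$ satisfies $D$ through an edge of $q$, so $D\in\mathcal C$.

*Claim 2.* If all members of $\mathcal C$ hold at $a$, then $\mathcal T'\equiv\mathcal T_*$ by (1). Suppose that $D\in\mathcal C$ fails at $a$. Add to $\mathcal U$ an individual with the names $A,B$ and the outgoing edges of $a$. This gives a model of $\mathcal T_*$ that refutes $A\sqcap B\sqsubseteq D$, although this inclusion holds in $\mathcal I$.

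*Claim 3.* Define $D_\bullet=B$ and

$$D_{\langle\theta_1,\theta_2\rangle}=\exists r.(\exists r.\exists s.D_{\theta_1}\sqcap\exists s.\exists s.D_{\theta_2}).$$

Every state accepting $\theta$ satisfies $D_\theta$. On the other hand, $a$ satisfies no $D_\theta$, by induction on $\theta$. Indeed, $a$ lacks $B$, its $r$-successors are $g_1$ and $g_2$, and both the only $rs$-path from $g_1$ and the only $ss$-path from $g_2$ end at $a$. A common tree $\theta$ is not a leaf, since $Q_0\not\subseteq Q_f$. So $D_\theta$ is a member of $\mathcal C$ that fails at $a$.

For the converse, send all states $q$ to $u$, all transitions $\tau$ to $v$, and all individuals $q'$ to $a$. This is a homomorphism on a part of $\mathcal I$ that is closed under successors. Therefore

$$\text{every concept true at some } q' \text{ is true at } a. \tag{2}$$

It suffices to prove, by induction on $D$, that *if $D$ fails at $a$, then some tree is accepted by every state satisfying $D$.* We may assume that some state satisfies $D$. Take a top-level atom of $D$ that fails at $a$. As it holds at a state, it is $B$ or of the form $\exists r.E$. In the first case the tree $\bullet$ works.

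In the second case, $E$ fails at $g_1$ and $g_2$ and holds at some transition. Every top-level atom of $E$ thus has the form $\exists r.H$ or $\exists s.H$, with $H$ true at some $q'$. By (2), those of the form $\exists s.H$ hold at $g_1$, and those of the form $\exists r.H$ hold at $g_2$. So $E$ has top-level atoms $\exists r.H_1$ failing at $g_1$ and $\exists s.H_2$ failing at $g_2$. Both $H_1$ and $H_2$ then fail at $c$.

Since $H_i$ holds at some $q'$, all its top-level atoms are $s$-restrictions. One of them, $\exists s.D_i$, fails at $c$, so $D_i$ fails at $a$. Let $\theta_i$ be the tree given by induction for $D_i$. Every state $q$ satisfying $D$ has a transition $(q,q_1,q_2)$ satisfying $E$, and then $q_i$ satisfies $D_i$ for $i=1,2$. Hence $q$ accepts $\langle\theta_1,\theta_2\rangle$. ❑

### Proof of Lemma 2.

By [16], $\mathrm{DTIME}(2^{O(k)})$ equals alternating linear space. Using extra tracks and a step counter, we may take a one-tape alternating machine for $\Lambda$ with the following properties. It stays within $\kappa=k+2$ cells, all its computation paths are finite, its initial state is not accepting, and every non-halting configuration has two possibly equal moves.

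An *instruction* is a tuple $\lambda=(p,\gamma,\mu_1,\mu_2)$, where $p$ is a non-halting control state, $\gamma$ is a tape symbol, and $\mu_i=(p_i,\gamma_i,d_i)$ with $d_i=\pm1$ are moves for $(p,\gamma)$. For universal $p$ these are the two moves, and for existential $p$ they are the same move twice. A configuration $\sigma$ is accepting *iff* its control state is accepting, or some instruction applies to it and both resulting configurations $\sigma_1,\sigma_2$ are accepting.

Let $Z$ consist of the control states and the pairs $(j,\gamma)$, where $j\in\mathbb Z_\kappa$ and $\gamma$ is a tape symbol. Represent $\sigma$ by the set $X_\sigma\subseteq Z$ containing its control state and each pair $(j,\gamma)$ such that $\gamma$ is written $j$ cells to the right of the head, counting cyclically. An instruction $\lambda$ as above defines partial maps $\lambda_1,\lambda_2$ on $Z$ with a common domain:

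$$\lambda_i(p)=p_i,\qquad\lambda_i(0,\gamma)=(-d_i,\gamma_i),\qquad\lambda_i(j,\gamma')=(j-d_i,\gamma')\quad(j\neq0).$$

They are defined on all of $X_\sigma$ *iff* $\lambda$ applies to $\sigma$, and in that case $\lambda_i(X_\sigma)=X_{\sigma_i}$.

Give the instructions distinct codes in $\{1,2\}^\ell$, for a constant $\ell\geq1$. The automaton has a state $\mathit{stop}$ and states $(z,y)$ for $z\in Z$ and $y\in\{1,2\}^{\leq\ell}$. Its transitions are:

- $((z,y),(z,y1),\mathit{stop})$ and $((z,y),\mathit{stop},(z,y2))$, whenever $|y|<\ell$;
- $((z,y),(\lambda_1(z),\varepsilon),(\lambda_2(z),\varepsilon))$, whenever $y$ is the code of an instruction $\lambda$ defined on $z$.

The set $Q_f$ contains $\mathit{stop}$ and each $(z,\varepsilon)$ where $z$ is a pair or an accepting control state. Put $Q_0=X_{\sigma_0}\times\{\varepsilon\}$, where $\sigma_0$ is the initial configuration. Then $Q_0\not\subseteq Q_f$, and there are $O(k)$ states and transitions.

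Let $|y|<\ell$, and suppose $(z,y)$ accepts $\langle\theta_1,\theta_2\rangle$. As $\mathit{stop}$ accepts only $\bullet$ and $(z,yi)$ does not accept $\bullet$, exactly one $\theta_i$ is not a leaf, and $(z,yi)$ accepts it. The index $i$ depends on the tree alone.

Consequently, a tree other than $\bullet$ is accepted by all of $X_\sigma\times\{\varepsilon\}$ *iff* it spells in this way the code of an instruction applying to $\sigma$, and continues with a pair $\langle\theta_1,\theta_2\rangle$ such that all of $X_{\sigma_i}\times\{\varepsilon\}$ accept $\theta_i$. The leaf is accepted by all of them *iff* the control state of $\sigma$ is accepting. By induction on the finite computation tree, a common tree exists *iff* $\sigma_0$ is accepting.

Finally, $\mathit{stop}$ follows only the empty word. So for $|y|<\ell$ and non-empty $\pi$, the state $(z,y)$ follows $i\pi$ *iff* $(z,yi)$ follows $\pi$. A word of length $(\ell+1)j$ followed by all of $Q_0$ therefore consists of $j$ blocks. Each block is the code of an applicable instruction followed by the choice of a successor configuration. The word thus describes a computation path with $j$ steps. Such paths have bounded length, so the automaton is bounded. ❑

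### Proof of Theorem 1.

Fix $e\geq2$ such that equivalence with $\mathcal T_*$ can be tested in time $O(M^e)$ for $\mathcal{EL}$ TBoxes of size $M$. By the almost-everywhere time hierarchy theorem [17], there is a binary language $\Lambda\in\mathrm{DTIME}(2^{O(k)})$ such that every deterministic machine deciding it makes more than $2^{(e+1)|w|}$ steps on all but finitely many inputs $w$.

Apply Lemmas 2 and 1 to the word $0^k$, once for $\Lambda$ and once for its complement. We obtain interpretations $\mathcal J_k$ and $\mathcal J_k'$ with $O(k)$ individuals and edges, each admissible for some TBox. The first is admissible for $\mathcal T_*$ *iff* $0^k\notin\Lambda$, and the second *iff* $0^k\in\Lambda$. Let $\mathcal I_k$ be the one that is admissible for $\mathcal T_*$.

Given any learner, decide $\Lambda$ as follows. On input $0^k$, run the learner for $2^k$ steps on each of $\mathcal J_k$ and $\mathcal J'_k$, and test any output for equivalence with $\mathcal T_*$. The learner is correct on both inputs, so a positive test reveals which one is $\mathcal I_k$, and thus whether $0^k\in\Lambda$. If no test is positive, or the input has another form, run a fixed decision procedure for $\Lambda$.

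Whenever the learner halts on $\mathcal I_k$ within $2^k$ steps, this machine halts on $0^k$ within $O(2^{ek})$ steps. By the choice of $\Lambda$, this happens for only finitely many $k$. ❑

### Proof of Theorem 2.

Let $C$ be a concept, and let $K$ be the conjunction of the names in $\mathrm{at}(C)$. The *own candidates* of $C$ are the existential restrictions in $\mathrm{at}(C)$. Its *inherited candidates* are the existential restrictions that are top-level atoms of right-hand sides in $\mathcal T$ and follow from $K$ under $\mathcal T$. All candidates follow from $C$ under $\mathcal T$. We first show:

$$\text{if }\mathcal T\models C\sqsubseteq\exists r.F,\text{ then }\mathcal T\models D\sqsubseteq F\text{ for some candidate }\exists r.D. \tag{3}$$

Suppose there is no such candidate. Take a new individual $x$ with exactly the names that follow from $K$ under $\mathcal T$. For each candidate $\exists p.D$, add a $p$-edge from $x$ to an instance of $D$ in a separate model of $\mathcal T$, chosen outside $F$ when $p=r$. If $x$ satisfies the left side of an axiom, then the right side follows from $K$, so $x$ satisfies it too. We obtain a model of $\mathcal T$ in which $x$ satisfies $C$ but not $\exists r.F$. This proves (3).

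Say that $C$ *represents* $X\in\mathcal D$ if, for all $F$, we have $X\subseteq F^{\mathcal I}$ *iff* $\mathcal T\models C\sqsubseteq F$. This implies $C^{\mathcal I}=X$. By admissibility, each $\mathcal L^\sqcap$ concept represents its extension. Let $\mathcal H$ be the hypothesis. We claim that:

1. If $C$ represents $X$ and $(r,Y)\in\mathrm{Succ}(X)$, then $C$ has a candidate $\exists r.D$ such that $D$ represents $Y$.
2. $\mathcal H$ is well defined and computable in the stated time.
3. $\mathcal H\equiv\mathcal T$.

*Claim 1.* Suppose not, and let $Y=F_0^{\mathcal I}$. For each candidate $\exists r.D$ we choose $F_D$ with $Y\subseteq F_D^{\mathcal I}$ and $\mathcal T\not\models D\sqsubseteq F_D$. If $\mathcal T\not\models D\sqsubseteq F_0$, take $F_0$. Otherwise $D^{\mathcal I}\subseteq Y$, and since $X\subseteq\exists r.D^{\mathcal I}$, minimality gives $D^{\mathcal I}=Y$. A suitable $F_D$ then exists because $D$ does not represent $Y$.

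Let $F$ be the conjunction of all $F_D$. Then $X\subseteq(\exists r.F)^{\mathcal I}$, so $\mathcal T\models C\sqsubseteq\exists r.F$. This contradicts (3).

*Claim 2.* In Claim 1, distinct pairs $(r,Y)$ have distinct candidates. If the candidate is inherited, then $K_X^{\mathcal I}\subseteq K^{\mathcal I}\subseteq\exists r.Y$, so the pair is omitted from $E(X)$. By induction on $C$, the concept $E(X)$ is therefore well defined and has at most as many existential restrictions as $C$.

A basic set is represented by a concept with only inherited candidates. Hence each axiom of $\mathcal H$ has at most as many existential restrictions as $\mathcal T$. There are $O(2^n(|N_C|+1))$ axioms.

The family $\mathcal D$ is obtained by closing $\Delta^{\mathcal I}$ and the sets $A^{\mathcal I}$ under intersection and the operations $\exists r$. This closure, and each step of the recursion, takes time $2^{O(n)}\mathrm{poly}(\|\mathcal I\|)$.

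*Claim 3.* By induction, $Y\subseteq E(Y)^{\mathcal I}$. Also $K_X^{\mathcal I}=X$ for basic $X$. So $\mathcal I\models\mathcal H$, and $\mathcal T\models\mathcal H$ by admissibility.

For the converse, we show by induction on $F$ that $X\subseteq F^{\mathcal I}$ implies:

- (i) $\mathcal H\models K_X\sqsubseteq F$, if $X$ is basic;
- (ii) $\mathcal H\models E(X)\sqsubseteq F$, if $X$ is represented by some concept.

Only the case $F=\exists r.F'$ needs an argument. Choose $(r,Y)\in\mathrm{Succ}(X)$ with $Y\subseteq F'^{\mathcal I}$. By Claim 1 and induction, $\mathcal H\models E(Y)\sqsubseteq F'$. This yields (i), and it yields (ii) if $\exists r.E(Y)$ is a conjunct of $E(X)$. If it is not, the basic set $X'=K_X^{\mathcal I}$ is included in $F^{\mathcal I}$ and satisfies $K_{X'}=K_X$. Then (ii) follows from (i) for $X'$.

Now let $K\sqsubseteq F$ be in $\mathcal T$, and let $X=K^{\mathcal I}$. The propositional axioms of $\mathcal H$ entail $K\sqsubseteq K_X$, by induction on the number of conjuncts of $K$. By (i), $\mathcal H\models K\sqsubseteq F$. ❑

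### Proof of Lemma 3.

Let $\mathcal M$ be the interpretation whose individuals are the types. A type $t$ has the concept names that it contains, and its $r$-successors are the types avoiding $\mathcal F_{t,r}$. It has three properties:

- (M1) For $\alpha\in\mathrm{At}$, we have $t\in\alpha^{\mathcal M}$ *iff* $\alpha\in t$. In particular, $\mathcal M\models\mathcal H$.
- (M2) If $t\subseteq t'$ are types and $t\in C^{\mathcal M}$, then $t'\in C^{\mathcal M}$.
- (M3) The map $\mathrm{tp}$ is a homomorphism from any model of $\mathcal H$ to $\mathcal M$.

Property (M3) is immediate, and (M2) holds because $t'$ has all names and successors of $t$. We prove (M1) by induction, the only non-trivial case being $\alpha=\exists r.C$. If $t\in\alpha^{\mathcal M}$, then some $r$-successor of $t$ includes $\mathrm{at}(C)$, which forces $\alpha\in t$. Conversely, let $\alpha\in t$. The type $\{\beta\in\mathrm{At}\mid\mathcal H\models C\sqsubseteq\beta\}$ includes $\mathrm{at}(C)$. If it includes $\mathrm{at}(D)$ for some $\exists r.D\in\mathrm{At}$, then $\mathcal H\models C\sqsubseteq D$ and so $\exists r.D\in t$. Hence this type is an $r$-successor of $t$ that satisfies $C$.

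*Step 1.* If HC yields $t$, then some $\alpha\notin t$ lies in every member of $\mathfrak M_0$ including $t$. This $\alpha$ is not an existential restriction, since otherwise $t\subseteq m_\alpha$ and $\alpha\notin m_\alpha$. So $\alpha$ is a name $A$, and $\mathcal I\models\bigsqcap t\sqsubseteq A$. By (M1), this inclusion fails in $\mathcal M$ at $t$. From now on, we may assume that every type is an intersection of members of $\mathfrak M_0$.

*The searches in steps 3 and 4.* Each search has a family $\mathcal F$ and a list $\mathcal R$ of types avoiding it, and looks for a member of $\mathrm{Max}(\mathcal F)\setminus\mathcal R$. In step 3, the list contains the types of the $r$-successors of $d$ in $G$, which avoid $\mathcal F_{\mathrm{tp}(d),r}$ by (M3). In step 4, it contains the types of the members of $G$ outside $A^{\mathcal I}$. Take a new variable $z$ and solve HC for

$$\Phi\cup\{P\to z\mid P\in\mathcal F\}\qquad\text{and}\qquad\{m\cup\{z\}\mid m\in\mathfrak M_0\}\cup\mathcal R.$$

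The models of this formula are the sets $t\cup\{z\}$, for arbitrary types $t$, and the types avoiding $\mathcal F$. By step 1, all models of the first kind are intersections of listed sets. A model of the second kind is such an intersection *iff* it is included in a member of $\mathcal R$.

So if HC finds nothing, then $\mathrm{Max}(\mathcal F)\subseteq\mathcal R$. Otherwise we extend its answer greedily to a member of $\mathrm{Max}(\mathcal F)$, which cannot be in $\mathcal R$. The loop removes at most $n$ individuals, so the running time and the shared size of all concepts are polynomial.

*Inclusions returned in step 4.* We show by induction on the order of removal that

$$\mathrm{tp}(d)\in F_d^{\mathcal M}\qquad\text{and}\qquad d\notin F_d^{\mathcal I}.$$

Let $F_d=\exists r.F(t)$. By (M1) and induction, $t\in F(t)^{\mathcal M}$, which gives the first statement. For the second, suppose an $r$-successor $e$ of $d$ satisfies $F(t)$. Then $t\subseteq\mathrm{tp}(e)$, and maximality gives $t=\mathrm{tp}(e)$. So $e$ was removed earlier and $F_e$ is a conjunct of $F(t)$. This contradicts $e\notin F_e^{\mathcal I}$.

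Now let step 4 return $F(t)\sqsubseteq A$. An individual of $\mathcal I$ satisfying $F(t)$ but not $A$ would have type $t$ by maximality, and would lie outside $G$. This gives the same contradiction. Hence the inclusion holds in $\mathcal I$. It fails in $\mathcal M$ at $t$, so $\mathcal H$ does not entail it.

*The answer "complete".* For $d$ in the final set $G$, we show by induction on $C$ that $\mathrm{tp}(d)\in C^{\mathcal M}$ implies $d\in C^{\mathcal I}$. Names and conjunctions are immediate. For $C=\exists r.D$, by (M2) some $t\in\mathrm{Max}(\mathcal F_{\mathrm{tp}(d),r})$ satisfies $D$ in $\mathcal M$. Since the loop has ended, $d$ has an $r$-successor in $G$ of type $t$, and induction applies.

Suppose $\mathcal H\not\models C\sqsubseteq A$. By (M3), some type without $A$ satisfies $C$ in $\mathcal M$. By (M2), so does some $t\in\mathrm{Max}(\{\{A\}\})$. As step 4 returned nothing, some $d\in G$ has type $t$. This $d$ refutes $C\sqsubseteq A$ in $\mathcal I$. ❑

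### Proof of Theorem 3.

*Witnesses.* Call an individual $x$ of a finite acyclic interpretation *faulty* if it violates an axiom of $\mathcal T$. Suppose no proper descendant of $x$ is faulty. Then

$$x\text{ is faulty}\quad\textit{iff}\quad\mathcal I\models C_x\sqsubseteq A\text{ for some name }A\text{ that }x\text{ lacks}. \tag{4}$$

Indeed, if $x$ violates $C\sqsubseteq A\in\mathcal T$, then $\mathcal T\models C_x\sqsubseteq A$. If $x$ is not faulty, the part reachable from $x$ is a model of $\mathcal T$ refuting each such inclusion, and admissibility applies. So under this supposition the learner can test faultiness in polynomial time.

A *witness* is a finite tree in which exactly the root is faulty, and in which deleting any proper subtree leaves a model of $\mathcal T$. The left side of a violated axiom maps homomorphically onto the whole witness, since any node outside the image could be deleted. A witness thus has at most $\|\mathcal T\|$ nodes.

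Deleting subtrees never creates a violation of an $\mathcal{EL}^{\mathrm{lhs}}$ axiom. Given a faulty $x$ without faulty proper descendants, we can therefore *prune* its unravelling to a witness, as follows. Keep the root. Examine the children of kept nodes one at a time, deleting a child with its subtree if the root stays faulty and keeping it otherwise. Unexamined subtrees are stored as pointers into the original interpretation, so (4) can be applied.

A kept node remains indispensable as the tree shrinks. At every moment, all kept nodes therefore lie in the image of the left side of a violated axiom. Hence at most $\|\mathcal T\|$ nodes are kept, and pruning takes polynomial time.

*The learner.* We maintain a list $W_1,\dots,W_m$ of witnesses, initially empty. Writing $C_W$ for the covering concept of the root of $W$, the hypothesis is

$$\mathcal H=\{C_{W_i}\sqsubseteq A\mid 1\leq i\leq m,\ \mathcal I\models C_{W_i}\sqsubseteq A\}.$$

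Each round runs Algorithm 1. If it answers "complete", then $\mathcal H\equiv\mathcal T$ and we stop.

Otherwise it returns some $C\sqsubseteq A$. View the shared representation of $C$ as an acyclic interpretation, and add concept names to it until $\mathcal H$ holds. Each addition preserves the covering concepts up to equivalence under $\mathcal H$, so the root does not receive $A$. As $\mathcal T\models C\sqsubseteq A$, the result is not a model of $\mathcal T$. Find a lowest faulty node using (4), and prune. This gives a witness $W$ with $W\models\mathcal H$.

Write $W\to W'$ if there is a root-preserving homomorphism. Let $W_i\times W$ be the tree reachable from the pair of roots in the product. None of its non-root nodes is faulty. Say that $i$ *qualifies* if $W_i\not\to W$ and the root of $W_i\times W$ is faulty. If some index qualifies, take the least such $i$ and replace $W_i$ by the result of pruning $W_i\times W$. Otherwise append $W$ to the list.

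A tree *covers* an axiom if its root satisfies the left side. We claim that:

1. If $W$ violates an axiom of $\mathcal T$ that $W_i$ covers, then $i$ qualifies.
2. For $i<j$, no axiom of $\mathcal T$ is covered by $W_i$ and violated by $W_j$.
3. Each entry of the list is replaced at most $\mathrm{poly}(\|\mathcal T\|)$ times.

*Claim 1.* Let the axiom be $C\sqsubseteq A$. The root of the product violates it. Moreover, $C_{W_i}\sqsubseteq A$ is in $\mathcal H$. Since $W\models\mathcal H$ and the root of $W$ lacks $A$, we have $W_i\not\to W$.

*Claim 2.* Appending preserves the statement by Claim 1. Suppose $W_j$ is replaced by $W'$. Every axiom covered by $W'$ is covered by $W_j$, so pairs in which $j$ is the smaller index cause no problem.

Now suppose $W'$ violates an axiom covered by $W_i$, where $i<j$. Both $W_j$ and $W$ cover this axiom. The root of $W'$ has exactly the names common to their roots, so one of them violates it. For $W_j$, this contradicts the statement before the update. For $W$, it contradicts the minimality of $j$, by Claim 1.

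*Claim 3.* Let $W'$ replace $W_i$. Then $W'\to W_i$ by projection, and $W_i\not\to W'$ because $W'\to W$. The names at the root of $W'$ form a subset of those at the root of $W_i$.

If these sets are equal, the image of $W'$ in $W_i$ already violates an axiom, so the projection is onto. Then either $W'$ has more nodes than $W_i$, or the projection is a bijection. In the latter case its inverse preserves edges but is not a homomorphism, so $W'$ has fewer occurrences of concept names. Thus the triple

$$(\text{names at the root},\ -\,\text{nodes},\ \text{occurrences of names})$$

decreases lexicographically. It has polynomially many possible values.

By Claim 2, distinct entries violate distinct axioms, so $m\leq\|\mathcal T\|$. By Claim 3, there are $\mathrm{poly}(\|\mathcal T\|)$ rounds, and $\|\mathcal H\|$ is always polynomial in $\|\mathcal T\|$. With Lemma 3, this proves the first assertion.

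*Item 1.* Every call to HC has $\mathrm{poly}(\|\mathcal T\|)$ variables. It can be answered by trying all subsets.

*Item 2.* HC is an NP search problem. So if P = NP, then $\mathcal{EL}^{\mathrm{lhs}}$ has a polynomial learner. Such a learner yields one for $\mathcal L^\sqcap$ by discarding the role names.

For the remaining implication we use the following *clock argument*. Suppose a learner runs in time $p(N)$, for a monotone polynomial $p$, and $\mathcal I$ is known to be admissible for some TBox. Then $\mathcal I$ is admissible for a given $\mathcal T_0$ *iff* the learner returns a TBox equivalent to $\mathcal T_0$ within $p(\|\mathcal I\|+\|\mathcal T_0\|)$ steps. This can be checked in polynomial time.

Given an instance of HC, take $V$ as the set of concept names and read the formula as a TBox $\mathcal T_0$. Let $\mathcal I$ have one individual for each member of $\mathfrak M\cup\{V\}$, with exactly those names. It is admissible for the TBox of all $\mathcal L^\sqcap$ inclusions that it satisfies, which is finite up to equivalence. It is admissible for $\mathcal T_0$ *iff* every model of the formula is an intersection of members of $\mathfrak M$. A polynomial learner for $\mathcal L^\sqcap$ thus decides a coNP-complete problem [5] in polynomial time. ❑

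### Proof of Theorem 4.

*Upper bound.* We use the following theorem of Elbassioni [14]. Let $\mathcal B$ and $\mathcal R$ be families of down-closed subsets of a finite poset $P$, with no member of $\mathcal B$ included in a member of $\mathcal R$, and let $M=|\mathcal B|+|\mathcal R|+2$. In time $M^{O(\log M)}\mathrm{poly}(|P|)$ one can find a down-closed set that includes no member of $\mathcal B$ and is included in no member of $\mathcal R$, or report that none exists.

Consider a call to HC made by our learner. It has size $\mathrm{poly}(N)$. Call the concept names and the variable $z$ *special*, so that there are at most $k=|N_C|+1$ special variables. Every implication with a non-special conclusion has exactly one premise, which is also non-special.

Call a set *stable* if it is closed under these implications. After identifying variables that imply each other through them, the stable sets are the down-closed sets of a poset. Write $\mathrm{cl}(Z)$ for the least model including $Z$. If $Z$ is stable, then $\mathrm{cl}(Z)\setminus Z$ contains only special variables.

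For a variable $x$, let $\mathcal R_x$ consist of the listed models that omit $x$. A model is not an intersection of listed models *iff*, for some $x$, it omits $x$ and is included in no member of $\mathcal R_x$. It therefore suffices to search, for each $x$, for a stable $Z$ with $x\notin\mathrm{cl}(Z)$ that is included in no member of $\mathcal R_x$, and to return $\mathrm{cl}(Z)$.

Consider the stable sets generated either by $\{x\}$, or by a set of special variables together with the non-special premises of at most $k$ implications. Let $\mathcal B_x$ contain those whose closure contains $x$. This family can be listed in time $N^{O(k)}$.

A derivation from a stable set needs at most $k$ implications, one for each special variable added. Hence a stable $Z$ satisfies $x\in\mathrm{cl}(Z)$ *iff* it includes a member of $\mathcal B_x$. In particular, no member of $\mathcal R_x$ includes a member of $\mathcal B_x$. Elbassioni's theorem now solves the search in time $N^{O(k^2\log N)}$.

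*Lower bound.* Let $\mathcal E,\mathcal R$ be an instance of hypergraph dualization on $\{1,\dots,m\}$, with $m\geq2$. Choose distinct words $w_1,\dots,w_m\in\{r,s\}^h$, where $h=\lceil\log_2m\rceil$. Let $\alpha_i$ be the chain of existential restrictions along $w_i$ ending in $\top$, and put

$$\mathrm{path}(C)=\{i\mid\emptyset\models C\sqsubseteq\alpha_i\}.$$

Every subset $Z$ of $\{1,\dots,m\}$ equals $\mathrm{path}(\bigsqcap_{i\in Z}\alpha_i)$.

For each $R\in\mathcal R$, take the tree of all words in $\{r,s\}^{\leq h}$ except the $w_i$ with $i\notin R$, with a $p$-edge from $y$ to $yp$. Add $r$-loops and $s$-loops at depth $h$. Give every node the name $B$, and every node except the root the name $A$. Let $\mathcal I$ be the disjoint union of these structures and one isolated individual with both names. It has polynomial size.

The root belonging to $R$ satisfies $C$ *iff* $A\notin\mathrm{at}(C)$ and $\mathrm{path}(C)\subseteq R$. Therefore $\mathcal I\models C\sqsubseteq A$ *iff* $A\in\mathrm{at}(C)$ or $\mathrm{path}(C)$ is included in no member of $\mathcal R$.

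For a family $\mathcal G$ of subsets of $\{1,\dots,m\}$, let

$$\mathcal T_{\mathcal G}=\{\top\sqsubseteq B\}\cup\Big\{\bigsqcap_{i\in Z}\alpha_i\sqsubseteq A\ \Big|\ Z\in\mathcal G\Big\}.$$

Then $\mathcal T_{\mathcal G}\models C\sqsubseteq A$ *iff* $A\in\mathrm{at}(C)$ or $\mathrm{path}(C)$ includes a member of $\mathcal G$. When neither condition holds, a countermodel is the syntax tree of $C$ with $B$ added everywhere and $A$ added at all non-root nodes.

It follows that $\mathcal I$ is admissible for $\mathcal T_{\mathcal G}$ *iff* the sets including a member of $\mathcal G$ are exactly those included in no member of $\mathcal R$. This holds when $\mathcal G$ is the family of all sets of the latter kind, so $\mathcal I$ is admissible for some TBox. It holds for $\mathcal G=\mathcal E$ *iff* the dualization instance is positive. The clock argument with $\mathcal T_0=\mathcal T_{\mathcal E}$ completes the proof. ❑
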